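# Dot-Product Attention at Finite Precision Loses Its Locality Bias at Almost All Scales, Whatever the Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Du et al. (2026) argue that RoPE eventually prefers near positions to far ones no more often than chance, and they call for new positional mechanisms. We determine how much a new mechanism can gain. Consider any causal head of dimension $d$ whose scores are dot products of unit-bounded vectors, resolved to $2^{-f}$, on an input of length $M$. We measure position inversion by the normal model of Du et al., with a term added for finite resolution. At an average position, the inversion probability is within any fixed tolerance of $1/2$ at all but $O(f\sqrt d\log(d\log M))$ dyadic distance scales. No assumption is made on how queries and keys are produced. For large $d$ and $f\ge2\log_2d$, an explicit encoding that places several frequencies in each coordinate pair retains locality at $\Omega(f\sqrt d)$ scales, so the bound is tight up to the logarithm. If locality is required at every scale, and also $f\le d^{1/3}$, the optimal value of $\log M$ in the normal model is $\Theta(f\sqrt d)$ for dot products and only $\Theta(\sqrt{fd})$ for RoPE with a fixed query and key, whatever its frequencies. For the exact inversion probability the construction still applies, while our upper bound weakens to $O(fd)$ scales.

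## 1 Introduction

A positional embedding should let attention tell recent tokens from distant ones. Rotary Positional Embedding (RoPE; Su et al., 2021) does this through scores that tend to decay with distance. Du et al. (2026) measure the decay by *position inversion*: a key in the far half of a window outscores a key in the near half. They model the two scores as normal variables and assume that the rotary amplitudes are comparable. They then bound the gap between the inversion probability and $1/2$ by $O(\sqrt{d/(\log B\log M)})$, where $B$ is the RoPE base. For $B\ge M$ this is $O(\sqrt d/\log M)$.

Their analysis relies on rotations, and they conclude that other mechanisms may be needed. This leaves a question: *how much of the failure is caused by RoPE, and how much by the dot product that RoPE is built into?*

We show that the dot product alone forces the failure, with the same dependence on $d$. The choice of mechanism changes the dependence on the precision $f$.

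- **No dot-product head stays local (§3).** In the normal model, an average position shows a fixed preference for either half at only $O(f\sqrt d\log(d\log M))$ scales, even if its query is chosen optimally. For a preference for the near half at every scale, the rate $\sqrt d/\log M$ holds for all mechanisms up to a factor $f$. A weaker bound needs no normal model.
- **The limit is attained, but not by RoPE (§4).** A deterministic encoding matches the second bound at every position, given large $d$ and $f\ge2\log_2d$. RoPE with a fixed query and key falls short by a factor of order $\sqrt f$ in $\log M$ when also $f\le d^{1/3}$, for every frequency schedule.

Since the queries and keys in §3 are arbitrary, those results apply to each head of each layer of a deep model.

## 2 Locality Without Rotations

### 2.1 Background

The input has $M=2^J$ positions $0,\dots,M-1$. A **head** is a pair of sequences $q_i,k_j\in\mathbb R^d$ of norm at most $1$, with $d\ge2$. Its score at distance $m\le i$ is
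$$S_i(m)=\langle q_i,k_{i-m}\rangle .$$
The vectors may depend on positions, tokens and earlier layers in any way. This covers absolute embeddings, RoPE and its rescalings, and heads without positional embedding. A linear bias such as ALiBi (Press et al., 2022) needs one more coordinate.

The **resolution** is $\varepsilon=2^{-f}$ for an integer $f\ge1$. Thus $2^f$ is the ratio of the product of the largest query and key norms to the smallest score difference that counts.

A scale $\ell\ge1$ is **available** at $i$ if $2^\ell\le i+1$. For such a scale, draw integers $m_1\in[0,2^{\ell-1})$ and $m_2\in[2^{\ell-1},2^\ell)$ uniformly and independently. Put $D=S_i(m_1)-S_i(m_2)$ and
$$p_i(\ell)=\Pr[D<\varepsilon],\qquad Z_i(\ell)=\frac{\mathbb ED}{\sqrt{\operatorname{Var}D+\varepsilon^2}},\qquad \widetilde p_i(\ell)=\Phi(-Z_i(\ell)),$$
where $\Phi$ is the standard normal distribution function.

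The number $p_i(\ell)$ is the **exact** probability of an inversion or an unresolved tie. The number $\widetilde p_i(\ell)$ is the inversion probability in the **normal model**. It is the formula of Du et al. (2026, Appendix C.1), evaluated at the true means and variances, with rounding noise of variance $\varepsilon^2$ added. Our theorems about it are statements about $Z$ and do not assume that scores are normal.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

### 2.2 Key Insight: A Bias at One Scale Is Noise at Larger Scales

To separate two halves of a window, a query must respond to some feature of the keys. Across a much longer window that feature varies, and the response becomes noise. Spreading the responses over $d$ dimensions reduces this noise by a factor of about $\sqrt d$, and no more. Each biased scale therefore multiplies the necessary size of the vectors by about $1+1/\sqrt d$. A total range of $2^f$ permits about $f\sqrt d$ such steps.

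Appendix A makes this precise with a potential that measures the size of the queries and keys of a window in the best basis for that window.

**Organization.** §3 gives the limits and §4 the constructions. Proofs are in Appendices A–E, and Appendix F discusses related work.

## 3 No Dot-Product Head Stays Local in Long Contexts

### 3.1 Almost All Scales Are at Chance

**Theorem 1.** *Fix a head and $0<z\le1$. Let $n_i$ be the number of available scales with $|Z_i(\ell)|\ge z$. Then*
$$\frac1M\sum_i n_i\le Cz^{-5}f\sqrt d\,\ln(dJ).$$

See Appendix A for the proof.

The theorem allows the biased scales to form any set, to depend on the position, and to favor either half. The query at each position may be chosen after seeing all the keys. Consequently, the average of $|\widetilde p_i(\ell)-1/2|$ over positions and available scales tends to zero whenever $\log M/(f\sqrt d\log(df))\to\infty$.

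### 3.2 The Effective Context Length

Call a position **$z$-local** if $Z_i(\ell)\ge z$ at every available scale. For this requirement the logarithm disappears.

**Theorem 2.** *For every head and $2^{-f}\le z\le1$, the fraction of $z$-local positions is at most*
$$\frac{C\,d f^2}{z^2J^2}.$$

See Appendix B for the proof. In particular, for $J\ge Cf\sqrt d$, most positions have a scale at which $\widetilde p_i(\ell)\ge 1/2-2^{-f}-Cf\sqrt d/J$.

### 3.3 Without the Normal Model

**Theorem 3.** *For every head and $\gamma>0$, the number of available scales with $p_i(\ell)\le1/2-\gamma$, averaged over $i$, is at most $Cfd/\gamma^2$.*

The proof, in Appendix C, adapts a known entropy argument. That appendix also shows that Theorem 1 controls exact probabilities when $D$ has bounded kurtosis.

## 4 Do Rotations Make the Best Use of a Head?

RoPE dedicates each coordinate pair to one frequency. We instead continue the geometric sequence of frequencies and wrap it around the $h$ pairs. Position $j$ is encoded by $V(j)\in\mathbb C^h$, where
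$$V_n(j)=\sum_{\substack{0\le\nu<N\\ \nu\equiv n\ (\mathrm{mod}\ h)}}\omega_\nu^{-\alpha/2}e^{\mathrm i\omega_\nu j},\qquad \omega_\nu=e^{-\nu/\kappa}.\tag{1}$$
Choose $R\ge\max_j\|V(j)\|^2$, put $\widehat V=V/\sqrt R$, and set
$$q_i=\frac{(2\widehat V(i),\,-1)}{\sqrt5},\qquad k_j=\frac{(\widehat V(j),\,\|\widehat V(j)\|^2)}{\sqrt2}.\tag{2}$$
These are vectors in the unit ball of $\mathbb R^{2h+1}$. Up to a term depending only on $i$, their dot product is $-\|V(i)-V(j)\|^2/(\sqrt{10}R)$. Slower frequencies have larger amplitudes, so a pair can be reused once its faster frequencies have become relatively small.

**Theorem 4.** *Let $f\ge2\log_2d$. The parameters in (1) can be chosen to give each of the following.*

*(a) For an absolute constant $z_0>0$ and any $C/\sqrt d\le z\le z_0$, a head with $J=\lfloor cf\sqrt d/z\rfloor$ in which every position is $z$-local.*

*(b) For each $0<\delta<1/2$ and $d\ge d_\delta$, a head with $J=\lfloor c_\delta f\sqrt d\rfloor$ in which $p_i(\ell)\le\delta$ at every position and available scale. Here $c_\delta>0$ and $d_\delta$ depend only on $\delta$.*

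See Appendix D for the proof. In this range, part (a) matches Theorem 2 in $d$, $f$ and $z$. It also matches Theorem 1 up to the logarithm for fixed $z$.

A **RoPE head** here has a fixed query and key before rotation. Its score is therefore
$$S(m)=\sum_{n<d/2}a_n\cos(m\omega_n+\phi_n),\qquad a_n\ge0,\quad\sum_na_n\le1 .$$
The amplitudes, phases and frequencies are otherwise arbitrary.

**Theorem 5.** *Let $d\ge f^3$ and $2^{-f}\le z\le1$. If a RoPE head has $Z(\ell)\ge z$ for $\ell=1,\dots,J$, then $J\le C\sqrt{fd}/z$. Conversely, if $f\ge2\log_2d$ and $C\sqrt{f/d}\le z\le z_0$, a RoPE head with geometric frequencies achieves this with $J=\lfloor c\sqrt{fd}/z\rfloor$.*

See Appendix E for the proof.

| Head | Requirement | Scales: at most | Scales: achieved |
|---|---|---|---|
| Any dot product | $\lvert Z\rvert\ge z$ at some set of scales | $O(f\sqrt d\log(dJ))$ | $\Omega(f\sqrt d)$ |
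| Any dot product | $Z\ge z$ at every scale | $O(f\sqrt d)$ | $\Omega(f\sqrt d)$ |
| RoPE | $Z\ge z$ at every scale | $O(\sqrt{fd})$ | $\Omega(\sqrt{fd})$ |
| Any dot product | exact $p\le\delta$ | $O(fd)$ | $\Omega(f\sqrt d)$ |

*Table 1: Summary for fixed $z\le z_0$, fixed $\delta<1/2$, large $d$, and $2\log_2d\le f\le d^{1/3}$. Upper bounds concern typical positions. Constructions work at every position.*

> **Takeaways.** Replacing RoPE cannot remove position inversion from a finite-precision dot-product head. In the normal model, a replacement can improve how the number of usable scales grows with precision. It cannot improve the square-root growth with dimension.

## 5 Conclusion and Discussion

In the normal model, the $\sqrt d/\log M$ rate found for regular RoPE amplitudes extends to all dot-product heads at the cost of a factor $f$, and this cost is necessary. To go further, a mechanism must increase dimension or precision, or compute part of its score outside the dot product. A nonlinear bias evaluated on the exact distance is an example of the last option.

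## Limitations

**Exact probabilities.** We do not know whether $f\sqrt d$ is also the correct order for $p_i(\ell)$ at a constant tolerance. Theorems 3 and 4(b) leave a factor $\sqrt d$. We also do not know whether the logarithm in Theorem 1 is needed.

**Practical lengths.** The results are asymptotic and the constants are not optimized. They do not explain failures at a few thousand tokens, and we have not trained models with encoding (1).

**Scope.** We bound the scores of individual heads, which does not by itself bound what a whole network can compute. Finite precision is modeled by the resolution $\varepsilon$. Token inversion is not treated.

## Appendix A: Almost All Scales Are at Chance

Arrange the positions on a cycle. Windows that wrap around will only contribute nonnegative terms. Put $\eta^2=\varepsilon^2/d$, and for a cyclic interval $W$ define
$$\Sigma_W=\operatorname{Cov}_{j\in W}(k_j)+\eta^2I,\qquad Q_i=q_iq_i^\top+\eta^2I .$$
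Both have trace at most $2$. Define $r\in(1/2,1)$ by $1/r=1+1/\ln(8dJ)$, so that $d^{1/r-1}\le e$.

### A.1 The Potential

Let
$$\Psi(W)=\min_{T\in GL_d}\Big\{\frac1r\ln\operatorname{tr}\big[(T\Sigma_WT^\top)^r\big]+\operatorname*{avg}_{i\in W}\ln\operatorname{tr}\big(T^{-\top}Q_iT^{-1}\big)\Big\}.$$
For $Y\succeq0$ we have $\operatorname{tr}Y\le(\operatorname{tr}Y^r)^{1/r}\le e\operatorname{tr}Y$. Hence the objective is at least
$$\ln\big(\eta^4\|T\|_F^2\|T^{-1}\|_F^2\big)\ge\ln\varepsilon^4,$$
and at $T=I$ it is at most $\ln(4e)$. The objective is invariant under scaling $T$, so the first bound also shows that the minimum is attained. All values of $\Psi$ lie in one interval of length $6f$.

Fix $W$ and a minimizer $T$. Change coordinates by $k\mapsto Tk$ and $q\mapsto T^{-\top}q$, and transform the regularized matrices accordingly. Scale $T$ so that $\Sigma=\Sigma_W$ satisfies $\operatorname{tr}\Sigma^r=1$. Then $\Sigma\preceq I$, and the identity is a minimizer in the new coordinates. Differentiating at the identity in each symmetric direction gives
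$$\Sigma^r=\operatorname*{avg}_{i\in W}\frac{Q_i}{\operatorname{tr}Q_i}.\tag{3}$$

Let $K=2^s$ be the least power of two with $K\ge32/z^2$. For $|W|=2^\ell$ with $\ell\ge s$, cut $W$ into consecutive equal parts $W_1,\dots,W_K$, with $W_K$ the latest. Define
$$\Gamma(W)=\Psi(W)-\operatorname*{avg}_a\Psi(W_a).$$
In the new coordinates, write $\Sigma_a=\Sigma_{W_a}$ and $H_a=\|\Sigma_a^{1/2}-\Sigma^{1/2}\|_F$. Let $\delta_a$ be the mean key of $W_a$ minus the mean key of $W$.

**Lemma A.1.** $\Gamma(W)\ge\operatorname{avg}_a\|\delta_a\|^2+(1-r)\operatorname{avg}_aH_a^2$.

*Proof.* Use the basis of $W$ for every part. The query terms cancel, and $-\ln x\ge1-x$ gives
$$\Gamma(W)\ge\tfrac1r\big(1-\operatorname{avg}_a\operatorname{tr}\Sigma_a^r\big).$$
Weighted AM–GM gives $x^ry^{1-r}\le(2r-1)x+2(1-r)\sqrt{xy}$. For $0<y\le1$, multiplying by $y^{r-1}\ge1$ yields
$$x^r\le y^r+ry^{r-1}(x-y)-(1-r)(\sqrt x-\sqrt y)^2 .$$
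Apply this to each eigenvalue $x$ of $\Sigma_a$ and $y$ of $\Sigma$. Weight by the squared inner product of the unit eigenvectors, and sum:
$$\operatorname{tr}\Sigma_a^r\le1+r\operatorname{tr}\big[\Sigma^{r-1}(\Sigma_a-\Sigma)\big]-(1-r)H_a^2 .$$
Now average over $a$, using $\Sigma-\operatorname{avg}_a\Sigma_a=\operatorname{avg}_a\delta_a\delta_a^\top$ and $\Sigma^{r-1}\succeq I$. ∎

The term $H_a$ is what handles the causal mask. A query may have low variance on its past but high variance on the rest of $W$, and this term charges the difference to the potential.

### A.2 Biased Queries Force the Potential to Drop

Call $i\in W_K$ *biased* if $\ell$ is available at $i$ and $|Z_i(\ell)|\ge z$. Let $\beta(W)$ be the number of biased positions divided by $|W|$.

**Lemma A.2.** $\beta(W)^{1/r}\le C\sqrt d\,\big(z^{-2}+\ln(dJ)\big)\,\Gamma(W)$.

*Proof.* Let $\mathcal F=\{1,\dots,K/2-1\}$ and $\mathcal N=\{K/2+1,\dots,K-1\}$. For every biased $i$, the parts in $\mathcal F$ lie in its far half and the parts in $\mathcal N$ lie in its near half. In each case they cover a fraction $1-2/K$ of that half. Let $\Delta$ be the mean key over the parts in $\mathcal N$ minus the mean key over those in $\mathcal F$.

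Fix a biased $i$ and put $v^2=\operatorname{Var}D+\varepsilon^2$. Conditioning on an event of probability $1-t$ moves a mean by at most $\sqrt{t/(1-t)}$ standard deviations. Therefore
$$|\langle q_i,\Delta\rangle-\mathbb ED|\le\sqrt{8\operatorname{Var}D/K}\le zv/2 ,$$
and $\Delta^\top Q_i\Delta\ge z^2v^2/4$.

The score variance within $W_a$, averaged over $a\in\mathcal F$, is at most twice the variance on the far half. Computing in the original coordinates, we get
$$\operatorname*{avg}_{a\in\mathcal F}\operatorname{tr}(Q_i\Sigma_a)\le2\operatorname{Var}D+3\eta^2\le2v^2\le8z^{-2}\Delta^\top Q_i\Delta.\tag{4}$$
The two ends of (4) are invariant under the change of coordinates. We use the new coordinates from now on.

Assume $\beta=\beta(W)>0$ and define
$$G=\frac1{|W|}\sum_{i\text{ biased}}\frac{Q_i}{\operatorname{tr}Q_i},\qquad X=\frac G{\|G\|_F}.$$
Then $0\preceq X\preceq I$ and $\operatorname{tr}X\le\sqrt d$. Also $\|G\|_F\ge\operatorname{tr}G/\sqrt d=\beta/\sqrt d$. By (3) we have $G\preceq\Sigma^r$, so $\operatorname{tr}(X\Sigma^r)\ge\|G\|_F$.

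Hölder's inequality in an eigenbasis of $\Sigma$ gives $\operatorname{tr}(X\Sigma^r)\le(\operatorname{tr}X\Sigma)^r(\operatorname{tr}X)^{1-r}$. Combining these facts,
$$\operatorname{tr}(X\Sigma)\ge\frac{\beta^{1/r}}{e\sqrt d}.\tag{5}$$

For an upper bound, note that $\Delta$ is a combination of $K-2$ of the vectors $\delta_a$ with coefficients $\pm1/(K/2-1)$. Cauchy–Schwarz and Lemma A.1 give $\|\Delta\|^2\le8\Gamma$. The matrix $X$ is a nonnegative combination of the $Q_i$ with $i$ biased, so (4) implies
$$\operatorname*{avg}_{a\in\mathcal F}\operatorname{tr}(X\Sigma_a)\le8z^{-2}\Delta^\top X\Delta\le64z^{-2}\Gamma .$$
Since $X\preceq I$, we have $\|X^{1/2}\Sigma^{1/2}\|_F\le\|X^{1/2}\Sigma_a^{1/2}\|_F+H_a$. Square this and average over $\mathcal F$, which has at least $K/4$ elements. Lemma A.1 then gives
$$\operatorname{tr}(X\Sigma)\le128z^{-2}\Gamma+\frac{8\Gamma}{1-r}.$$
Together with (5) and $1/(1-r)=1+\ln(8dJ)$, this proves the lemma. ∎

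### A.3 Proof of Theorem 1

If $\beta\ge1/(8dJ)$ then $\beta\le e\beta^{1/r}$. So in all cases $\beta\le e\beta^{1/r}+1/(8dJ)$.

Average over the $M$ cyclic intervals of length $2^\ell$. The average of $\beta$ is $1/K$ times the fraction of positions at which $\ell$ is available and $|Z_i(\ell)|\ge z$. The average of $\Gamma$ is $\overline\Psi_\ell-\overline\Psi_{\ell-s}$, where $\overline\Psi_\ell$ is the average potential at length $2^\ell$. Summed over $s\le\ell\le J$, these differences telescope to at most $6fs$. Counting all scales below $s$ as biased, we obtain
$$\frac1M\sum_in_i\le s+K\Big[1+Cfs\sqrt d\,\big(z^{-2}+\ln(dJ)\big)\Big].$$
The theorem follows from $K\le64/z^2$ and $s\le C/z$. ∎

## Appendix B: The Effective Context Length

Let $I_\ell(i)$ be the aligned dyadic block of length $2^\ell$ containing $i$. Let $\mathcal T(i)$ be the set of $\ell\in\{1,\dots,J\}$ for which $i$ lies in the right half of this block.

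For vectors $x_j\in\mathbb R^n$ with $n\ge2$ and $\|x_j\|^2\le2$, put
$$B_\ell(i)=\varepsilon^2I+2^{-\ell}\sum_{j\in I_\ell(i),\ j\le i}x_jx_j^\top,\qquad\lambda_\ell(i)=x_i^\top B_\ell(i)^{-1}x_i .$$
By Cauchy–Schwarz, every $y\in\mathbb R^n$ satisfies
$$\langle y,x_i\rangle^2\le\lambda_\ell(i)\,y^\top B_\ell(i)y.\tag{6}$$

**Lemma B.1.** *For $0\le a<b\le J$,*
$$\operatorname*{avg}_i\sum_{\ell\in\mathcal T(i)\cap(a,b]}\lambda_\ell(i)\le2n(b-a+3f).$$

*Proof.* For a dyadic block $I'$, let $\Lambda(I')=\ln\det(\varepsilon^2I+\operatorname{avg}_{j\in I'}x_jx_j^\top)$. These values lie in an interval of length $n\ln(1+4^f)\le3nf$.

By the matrix determinant lemma, adding the term $j=i$ to $B_\ell(i)$ increases its log-determinant by $-\ln(1-2^{-\ell}\lambda_\ell(i))\ge2^{-\ell}\lambda_\ell(i)$. So a block $I'$ of length $2^\ell$ with left and right halves $I^-,I^+$ satisfies
$$2^{-\ell}\sum_{i\in I^+}\lambda_\ell(i)\le\Lambda(I')-\Lambda(I^-)+n\ln2 .$$
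Add the nonnegative quantity $\Lambda(I')-\Lambda(I^+)+n\ln2$ to the right side. Averaging over blocks gives the bound $2(\overline\Lambda_\ell-\overline\Lambda_{\ell-1})+2n\ln2$, which telescopes in $\ell$. ∎

**Proof of Theorem 2.** We may assume $J\ge f$, since otherwise the bound exceeds $1$. Fix a $z$-local position $i$. Let $\mu_\ell$ and $\sigma_\ell^2$ be the mean and variance of $S_i$ on $[0,2^\ell)$, and put
$$g_\ell=\mu_{\ell-1}-\mu_\ell,\qquad\rho_\ell=S_i(0)-\mu_\ell=g_1+\dots+g_\ell .$$
Then $\mathbb ED=2g_\ell$ and $\sigma_\ell^2=\tfrac12\operatorname{Var}D+g_\ell^2$. So $Z_i(\ell)\ge z\ge\varepsilon$ implies
$$g_\ell\ge\varepsilon^2/2,\qquad\sigma_\ell^2+2\varepsilon^2\le9g_\ell^2/z^2.\tag{7}$$

Apply (6) with $x_j=(k_j,1)$ and $y=(q_i,-\mu_\ell)$. It gives
$$\rho_\ell^2\le\lambda_\ell(i)\,(\sigma_\ell^2+2\varepsilon^2)\le9\lambda_\ell(i)\,g_\ell^2/z^2 .$$
For every available $\ell\ge2$ it follows that
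$$\ln\frac{\rho_\ell}{\rho_{\ell-1}}\ge\frac{g_\ell}{\rho_\ell}\ge\frac z{3\sqrt{\lambda_\ell(i)}} .$$
Since $\varepsilon^2/2\le\rho_\ell\le2$, the left sides sum to at most $3f$.

Every element of $\mathcal T(i)$ except possibly the largest is available. Remove that element and $\ell=1$, leaving $t\ge|\mathcal T(i)|-2$ scales. Hölder's inequality over these scales gives
$$t^3\le\Big(\sum\lambda_\ell(i)^{-1/2}\Big)^2\sum\lambda_\ell(i)\le\frac{81f^2}{z^2}\sum_{\ell\in\mathcal T(i)}\lambda_\ell(i).$$

For uniform $i$, the size of $\mathcal T(i)$ is binomial with parameters $J$ and $1/2$. Hence $|\mathcal T(i)|-2\ge J/4$ outside a fraction $C/J^2$ of positions. By Lemma B.1, the last sum has average at most $CdJ$. Markov's inequality bounds the fraction of $z$-local positions by $Cdf^2/(zJ)^2+C/J^2$, and the first term absorbs the second. ∎

## Appendix C: Exact Probabilities

**Proof of Theorem 3.** Round every key to an $\varepsilon/3$-net of the unit ball with at most $(1+6/\varepsilon)^d$ points. If $D\ge\varepsilon$, the score difference after rounding is positive.

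Let $P$ and $P'$ be the laws of the rounded keys in the near and far halves. If they were equal, a positive difference would have probability at most $1/2$. Thus $p_i(\ell)\le1/2-\gamma$ forces their total variation distance to be at least $\gamma$. By Pinsker's inequality, the entropy $\mathsf H$ satisfies
$$\mathsf H\big(\tfrac12(P+P')\big)-\tfrac12\mathsf H(P)-\tfrac12\mathsf H(P')\ge\gamma^2/2 .$$
The left side is nonnegative for every cyclic window. Its average over cyclic windows telescopes in $\ell$, with total at most $d\ln(1+6/\varepsilon)\le Cfd$. ∎

**Bounded kurtosis.** Suppose $Y=(D-\mathbb ED)/\sqrt{\operatorname{Var}D}$ satisfies $\mathbb EY^4\le K_4$, and take $z=1/(4\sqrt{K_4})$. Hölder's inequality gives $\mathbb E|Y|\ge K_4^{-1/2}$. Therefore
$$2z\le\mathbb E\max(-Y,0)\le z+\sqrt{\Pr[Y\le-z]} .$$
If $Z_i(\ell)<z$, then $Y\le-z$ implies $D<\varepsilon$. So $p_i(\ell)\ge1/(16K_4)$ at every such scale that is not counted in Theorem 1.

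## Appendix D: Wrapping the Frequencies

Let $h=\lfloor(d-1)/2\rfloor$, padding (2) with a zero if needed. Choose $A\ge4$ and $u\in(0,1]$, and set
$$\kappa=u\sqrt h,\qquad\alpha=\frac{A\kappa}h,\qquad J=\Big\lfloor\frac f{2\alpha}\Big\rfloor .$$
Then $\alpha\kappa=Au^2$ and $\alpha\le A/\kappa$. We assume throughout that $\kappa\ge\kappa_0(A)$ is large enough. In particular, $\alpha\le1/2$ and $A^\alpha\le2$. Constants $C$ do not depend on $A$.

Include in (1) exactly the indices with $\omega_\nu\ge1/(AM)$. Consecutive amplitudes in one pair have ratio $e^{A/2}$, so we can take
$$R=4h(AM)^\alpha\le8h\,2^{f/2}.$$
Write $\operatorname{Cin}(x)=\int_0^x(1-\cos t)\,dt/t$.

### D.1 The Score Profile

**Lemma D.1.** *Let $2\le L=2^\ell\le M$ and $U=\min(A,L)$. For every $i$ there is a constant $c_{i,L}$ such that*
$$\frac{\|V(i)-V(i-m)\|^2}{2\kappa L^\alpha}=c_{i,L}+\operatorname{Cin}(Um/L)+E(m),\qquad0\le m<L .$$
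*The root mean square (RMS) of $E$ is at most $C/(u\sqrt A)$. Its average over either half has absolute value at most $C/\sqrt A$.*

*Proof.* Put $x_\nu=L\omega_\nu$ and $w_\nu=x_\nu^{-\alpha}/\kappa$. We repeatedly use the geometric sums
$$\sum_{x_\nu\ge x}x_\nu^{-a}\le\frac{2\kappa}ax^{-a},\qquad\sum_{x_\nu\le x}x_\nu^a\le\frac{2\kappa}ax^a\qquad(0<a\le1).$$

*Fast sums.* We use the weighted large sieve (Montgomery and Vaughan, 1973, Theorem 1, in dual form). If $2\pi\delta_\nu>0$ is at most the distance modulo $2\pi$ from $\xi_\nu$ to every other frequency, then
$$\sum_{m=0}^{L-1}\Big|\sum_\nu c_\nu e^{\mathrm i\xi_\nu m}\Big|^2\le\sum_\nu\Big(L+\frac3{2\delta_\nu}\Big)|c_\nu|^2 .$$
Consider $F(m)=\sum c_\nu e^{\pm\mathrm ib\omega_\nu m}$, with a fixed sign, $b\ge1$ and $|c_\nu|\le w_\nu$. Let the sum run over indices with $x_\nu\ge x\ge1$ and $b\omega_\nu\le1$. We may take $\delta_\nu=\omega_\nu/(4\pi\kappa)$. Also, the average of each exponential over a half is at most $2\pi/x_\nu$ in modulus. Hence
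$$\operatorname{RMS}(F)^2\le C\Big(\frac1{Au^2}+\frac1x\Big),\qquad|\text{average of }F\text{ over a half}|\le\frac Cx.\tag{8}$$

*Expansion.* The left side in the lemma equals
$$\sum_\nu w_\nu(1-\cos\omega_\nu m)+\sum_{s\ge1}e^{-As/2}\operatorname{Re}T_s(m),$$
where, with $b_s=e^{sh/\kappa}\ge2$,
$$T_s(m)=\sum_{sh\le\nu<N}w_\nu\zeta_{\nu,s}\,(1-e^{-\mathrm i\omega_\nu m})(1-e^{\mathrm ib_s\omega_\nu m}).$$
The unit complex numbers $\zeta_{\nu,s}$ depend on $i$ but not on $m$. Note that $b_s\omega_\nu=\omega_{\nu-sh}\le1$.

*Diagonal terms.* We split the first sum into three ranges.

- The terms with $x_\nu>A$ give a constant plus a fast sum, to which (8) applies with $x=A$.
- The terms with $x_\nu<1/A$ contribute at most $\kappa^{-1}\sum x_\nu\le2/A$.
- The remaining terms have $x_\nu\in[1/A,U]$. Apart from the factor $x_\nu^{-\alpha}=1+O(\alpha\ln A)$, they form a Riemann sum of mesh $1/\kappa$ in $\ln x$ for $\int_{1/A}^U(1-\cos(xm/L))\,dx/x$.

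In the last range, $1-\cos(xm/L)$ is bounded by $2$ and is $A$-Lipschitz in $\ln x$. The total error there is $O(\kappa^{-1}A\ln A+\alpha\ln^2A)$, which is at most $1/A$ for large $\kappa_0(A)$. The integral differs from $\operatorname{Cin}(Um/L)$ by at most $1/A^2$.

*Cross terms.* In $T_s$, the terms with $x_\nu<1$ contribute at most $2\sum w_\nu x_\nu\le8$. The others give a constant and three fast sums, with $b\in\{1,b_s,b_s-1\}$ and $x=1$. Apart from the constant, $T_s$ therefore has RMS at most $C/u$ and half-averages at most $C$. Finally, $\sum_{s\ge1}e^{-As/2}\le C/\sqrt A$. ∎

### D.2 Proof of Theorem 4

By (2) and Lemma D.1,
$$D=\theta\,\big(Y+E(m_2)-E(m_1)\big),\qquad Y=\operatorname{Cin}(Um_2/L)-\operatorname{Cin}(Um_1/L),$$
where $\theta=2\kappa L^\alpha/(\sqrt{10}R)$. Since $2^{f/2}\ge d\ge h$, we have $\varepsilon\le13\theta/\kappa$.

Put $t=(m_2-m_1)/L\in(0,1)$. Using $U\ge2$,
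$$Y\ge\int_{m_1/L}^{m_2/L}(1-\cos Ux)\,dx\ge t-\frac2U\Big|\sin\frac{Ut}2\Big|\ge t-\sin t\ge\frac{t^3}7.\tag{9}$$
The third inequality holds because $|\sin y|/y\le(\sin t)/t$ for $y\ge t$ when $t\le1$. As $\mathbb Et=1/2$, convexity gives $\mathbb EY\ge1/56$.

In the other direction, $\operatorname{Cin}'(x)\le3/(1+x)$ and $U\le L$ give $Y\le3\ln\frac{1+L}{1+m_1}$. Hence $\mathbb EY^2\le C$.

*(a)* Fix $A$ to be an absolute constant so large that both half-averages of $E$ are at most $1/224$ in absolute value. Then $\mathbb ED\ge\theta/112$ and $\sqrt{\operatorname{Var}D+\varepsilon^2}\le C\theta/u$. So $Z_i(\ell)\ge z_0u$ for an absolute $z_0>0$. Take $u=z/z_0$. The hypothesis $z\ge C/\sqrt d$ ensures $\kappa\ge\kappa_0(A)$, and
$$J=\lfloor f\sqrt h/(2Au)\rfloor\ge\lfloor cf\sqrt d/z\rfloor .$$
Restricting to a prefix gives exactly the stated length.

*(b)* Take $u=1$, $t_0=\sqrt{\delta/8}$ and $\tau=t_0^3/7$. At most $(t_0L)^2$ of the $L^2/4$ pairs $(m_1,m_2)$ have $t<t_0$. By (9), $\Pr[Y<\tau]\le\delta/2$. By Markov's inequality,
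$$\Pr\big[|E(m_2)-E(m_1)|>\tau/2\big]\le\frac C{A\tau^2},$$
which is at most $\delta/2$ for large $A=A(\delta)$. Outside these two events, $D\ge\theta\tau/2$. This is at least $\varepsilon$ once $d\ge d_\delta$. Here $J=\lfloor f\sqrt h/(2A)\rfloor$, and we again restrict to a prefix. ∎

## Appendix E: The Limit for RoPE

**Upper bound in Theorem 5.** Since distances are integers, we may take all frequencies in $[0,\pi]$. Use $\mu_\ell,\sigma_\ell,g_\ell$ from Appendix B, which satisfy (7).

Put $w=\lfloor J/(f+1)\rfloor$. If $w<f+3$, then $J\le Cf^2\le C\sqrt{fd}$ and we are done. Otherwise define
$$G_t=\mu_{tw}-\mu_{(t+1)w}=\sum_{tw<\ell\le(t+1)w}g_\ell\in[\varepsilon^2/2,\,2],\qquad0\le t\le f .$$

Fix $t<f$, and put $a=tw$ and $b=a+w$. Consider the filtered score
$$P(m)=\operatorname*{avg}_{0\le n<2^a}S(m+n)-\operatorname*{avg}_{0\le n<2^b}S(m+n),$$
for which $P(0)=G_t$. The filter multiplies the component of frequency $\omega$ by a number of modulus at most
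$$\min\big\{2,\ 2^b\omega,\ 2\pi/(2^a\omega)\big\}.$$
Let $P_0$ be the part of $P$ with frequencies in $(2^{-b-w},2^{-a+w})$, and let $h_t$ be their number. Then $|P-P_0|\le2\pi2^{-w}\le\varepsilon$. Each frequency belongs to at most three such bands, so $\sum_{t<f}h_t\le3d/2$.

Apply Appendix B to the vectors
$$x_j=\big(\sqrt{a_n}\cos\omega_nj,\ \sqrt{a_n}\sin\omega_nj\big)_{n\text{ in the band}}\in\mathbb R^{2h_t},$$
and let $\lambda_\ell^*=\min_i\lambda_\ell(i)$. If $h_t=0$, put $\lambda_\ell^*=0$. For every $i$ there is a vector $y$ with $\|y\|\le2$ and $P_0(i-j)=\langle y,x_j\rangle$ for all $j$. So (6) gives
$$P_0(0)^2\le\lambda_\ell^*\Big(4\varepsilon^2+\operatorname*{avg}_{0\le m<2^\ell}P_0(m)^2\Big).$$

Let $b\le\ell<b+w$. On $[0,2^\ell)$, the function $P$ is a difference of two averages of shifts of $S-\mu_{\ell+1}$. Each shift has RMS at most $\sqrt2\sigma_{\ell+1}$. With (7), this yields
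$$G_t\le C\sqrt{1+\lambda_\ell^*}\;g_{\ell+1}/z .$$

Each $\ell$ belongs to $\mathcal T(i)$ for half of the positions. Lemma B.1 and $w\ge f$ therefore give $\sum_{b\le\ell<b+w}\lambda_\ell^*\le32h_tw$. At least half of these $\ell$ have $\lambda_\ell^*\le64h_t$. Summing over them,
$$G_{t+1}\ge\frac{czw}{\sqrt{1+h_t}}\,G_t .$$
Multiply over $t<f$ and apply AM–GM:
$$4^{f+1}\ge\frac{G_f}{G_0}\ge\Big(\frac{czw}{\sqrt{1+3d/(2f)}}\Big)^f .$$
Hence $w\le C\sqrt{d/f}/z$, and $J\le(f+1)(w+1)\le C\sqrt{fd}/z$. ∎

**Construction in Theorem 5.** Use the parameters of Theorem 4(a) with $h=\lfloor d/(2f)\rfloor$, but give each of the $N$ frequencies its own coordinate pair. For large $\kappa_0$,
$$N\le1+\kappa\ln(AM)\le1+\kappa\ln A+\frac{fh\ln2}{2A}\le fh\le\frac d2 .$$
Unused pairs get amplitude zero.

Now $\|V(j)\|^2=\sum_\nu\omega_\nu^{-\alpha}\le R$ does not depend on $j$, and $q_j=k_j=V(j)/\|V(j)\|$ is a RoPE head with geometric frequencies. Lemma D.1 holds with the cross terms absent. The argument of §D.2 applies with $\theta=\kappa L^\alpha/\|V\|^2$, which is larger than before. The hypothesis $z\ge C\sqrt{f/d}$ ensures $\kappa\ge\kappa_0$, and
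$$J=\lfloor f\sqrt h/(2Au)\rfloor\ge\lfloor c\sqrt{fd}/z\rfloor .$$
Restricting to a prefix completes the proof. ∎

## Appendix F: Related Works

**Limits of RoPE.** Position inversion and its normal model are due to Du et al. (2026). The closest follow-up, Wu et al. (2026), allows unequal amplitudes on the geometric frequency grid. It derives a conditional context bound from a trade-off between token ranking and sensitivity to adjacent positions. Liu (2026) constrains the base through aliasing and machine precision. Zilberman and Rosset (2026) describe RoPE scores as distance tends to infinity. These analyses use the rotary form of the score, whereas Theorems 1–3 do not. Lian (2026, Proposition 12) shows that a kernel from a finite-dimensional representation cannot be asymptotic to a logarithm. Our bounds are quantitative and need no shift invariance.

**Potentials Across Scales.** The fact that adjacent windows of a bounded sequence agree at most scales appears in Drucker (2013) and in the local repetition lemma of Feige et al. (2017). Theorem 3 is an entropy form of that idea, and we claim no novelty for its method. Theorem 1 reduces the dependence on dimension from $d$ to $\sqrt d$, up to a logarithm, for standardized means and uniformly over queries. Its change of basis is modeled on Tyler (1987) and Forster (2002). Its comparison of trace and Frobenius norms is familiar from rank lower bounds; see Alon et al. (2013) for approximate rank, including that of the greater-than matrix. Lemma A.1 combines the refined Young inequality of Kittaneh and Manasrah (2010) with the usual proof of Klein's inequality. The determinant step in Lemma B.1 is the standard bound for online leverage scores (Cohen et al., 2016).

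**Several Frequencies per Pair.** Each coordinate of (1) is a truncated Weierstrass–Mandelbrot series (Berry and Lewis, 1980). Reusing coordinates at widely separated scales is the idea behind Assouad's (1983) embedding theorem. Hua et al. (2025) also combine several frequencies in one dimension, with the aim of improving length generalization. What Theorems 2, 4 and 5 add is that a suitable superposition attains the optimal order of locality in the normal model, and that no single-frequency schedule does so in the range of Table 1.
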